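\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\F}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}

\title{Sharp regularity of the value function\\ in a complete market with endogenous pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a large investor with a bounded random endowment who trades Bachelier securities at the indifference prices of a market maker using a $g$-expectation. The driver $g$ is deterministic and convex with a bounded continuous Hessian, and the investor's risk aversion is continuous, bounded and bounded away from zero. We prove that the value function is twice continuously differentiable in wealth, and that this cannot be improved. For \emph{every} non-quadratic driver, \emph{every} non-exponential utility and every modulus of continuity, we construct an endowment for which the second derivative violates that modulus, the indirect utility is not prudent, and the value function lies outside the class of regular families used by Nguyen and Stadje to derive their backward SPDE. With one security, and risk aversion having bounded derivatives of all orders, regularity holds for all bounded endowments if and only if the utility is exponential or the driver is quadratic. Finally, in an example with two securities and an analytic driver, the marginal value of a fixed wealth is not a semimartingale.
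\end{abstract}

\section{Introduction}

This paper asks how smooth the value function of a large investor is when her trades move prices permanently. We work in the model of Fukasawa and Stadje \cite{FS} and Nguyen and Stadje \cite{NS}, where a market maker quotes the indifference prices of a $g$-expectation. In \cite{NS} the optimal investment problem is described by a coupled forward-backward SDE (FBSDE) and by a backward stochastic PDE (BSPDE). The second description assumes that the value function is a regular family of semimartingales. Regularity is verified there, for zero endowment, in two cases: an exponential investor, and a complete market with an exponential market maker, whose driver is quadratic.

One might expect these cases to be convenient examples, and any smooth driver and smooth utility to give a smooth value function in a complete market. We show that this is false once the investor has an endowment.

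Our results concern a complete Bachelier market with $d$ securities, a convex driver $g=g(z)$ with bounded continuous Hessian, and a $C^2$ utility whose risk aversion is bounded and bounded away from zero. They are the following.
a) For every bounded endowment the FBSDE has a solution and the value function is $C^2$ in wealth.
b) If $g$ is not quadratic and the utility is not exponential, no modulus of continuity for the second derivative holds for all bounded endowments. The same examples violate the regularity hypothesis of the BSPDE theorem of \cite{NS}, and their indirect utility is not prudent.
c) For $d=1$ and smooth risk aversion with bounded derivatives the converse holds, so the two cases singled out in \cite{NS} are the only ones that are regular for every bounded endowment.
d) For an explicit analytic Lipschitz driver with $d=2$ and any non-exponential utility, $V_x(\cdot,x)$ can fail to be a semimartingale.

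Without price impact, second derivatives of value functions were characterized by Kramkov and S\^irbu \cite{KS} through a pair of quadratic problems. Our proof of a) adapts their matching of primal and dual expansions to nonlinear wealth dynamics. Mostovyi, S\^irbu and Zariphopoulou \cite{MSZ} prove analyticity for a class of utilities in a class of markets containing the complete ones. They also construct, for non-homothetic utilities, incomplete markets in which the second derivative does not exist. BSPDEs for utility maximization and regular families are due to Mania and Tevzadze \cite{MT1}, who verify regularity in complete frictionless markets in \cite{MT2}; see also \cite{EM}. For the frictionless FBSDE we refer to \cite{HHIRZ,FI}.

Trading at indifference prices in continuous time was developed by Bank and Kramkov \cite{BK}. For an exponential market maker a change of variables leads to a frictionless problem, see \cite{ARS}. For other drivers and non-exponential utilities we know of no earlier result, positive or negative, on second or higher derivatives. In contrast to the counterexamples of \cite{KS,MSZ}, ours combine a complete market, a Brownian filtration and bounded risk aversion, and both agents may have analytic preferences.

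The mechanism is as follows. A small amount $h$ of extra wealth changes the optimal position by about $h\varphi$, where $\varphi$ solves a quadratic problem and is in general only square integrable. We design the endowment so that $\varphi$ has size $1/h$ on a very short time interval. There the position changes by an amount of order one, and the value function detects the difference between $g$ and its second order Taylor polynomial. Repeating this on a sequence of scales gives b). For d) we nest the effect along a binary tree, so that the second derivative has infinite variation.

Section \ref{sec:model} describes the market and Section \ref{sec:fbsde} contains a). The counterexamples are stated in Section \ref{sec:bspde} and the characterization in Section \ref{sec:reg}. Section \ref{sec:concl} concludes. All proofs are in the appendix.

\section{The model setting}\label{sec:model}

\subsection{The market maker and the pricing rule}

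Let $W$ be the coordinate process on the $d$-dimensional Wiener space over $[0,T]$, with completed filtration $(\F_t)$. The Market Maker has no endowment and evaluates a payoff $\xi$ by the solution of
\[
\xi=\Pi_t(\xi)+\int_t^Tg(Z_s)\,ds-\int_t^TZ_s\,dW_s .
\]
Throughout the paper we assume:

\medskip\noindent\textbf{(G)} $g\in C^2(\R^d)$ is convex, $g(0)=0$, and $\nabla^2g$ is bounded.

\medskip\noindent We call $g$ \emph{quadratic} if it is a polynomial of degree at most two.

The securities pay $S=W_T$. The BSDE with $\xi=-y\cdot S$ is solved by $\Pi_t=-y\cdot W_t-(T-t)g(y)$ and $Z\equiv y$. Hence a trader who holds $z$ units pays $y\cdot W_t+(T-t)(g(z+y)-g(z))$ for $y$ more, and price impact is linear exactly when $g$ is quadratic. Since the integrand equals the position, the market is complete and we write $Z$ for the trading strategy. As in \cite{FS,NS}, wealth is
\begin{equation}\label{eq:X}
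X_t=x-\int_0^tg(Z_s)\,ds+\int_0^tZ_s\,dW_s,\qquad Z\in\Theta,
\end{equation}
where $\Theta$ is the set of progressively measurable processes in $L^2(d\P\times dt)$. (For non-Lipschitz drivers \cite{NS} take $S$ bounded; the explicit solution makes this unnecessary here.)

\subsection{Expected utility maximization}

The utility of the Large Trader always satisfies:

\medskip\noindent\textbf{(U)} $U\in C^2(\R)$, $U'>0$, $U(\infty)=0$, and $A:=-U''/U'$ takes values in $[a_-,a_+]\subset(0,\infty)$.

\medskip\noindent Here $U(\infty)=0$ is only a normalization. We call $U$ \emph{exponential} if $A$ is constant. A non-exponential example is $U(x)=-e^{-x}-e^{-2x}$. We write $\ell:=-\log U'$. For an endowment $H\in L^\infty(\F_T)$ the value function is
\[
V(t,x)=\operatorname*{ess\,sup}_{Z\in\Theta}\E\Big[U\Big(x-\int_t^Tg(Z_s)ds+\int_t^TZ_sdW_s+H\Big)\Big|\F_t\Big],\qquad v:=V(0,\cdot).
\]

\section{An FBSDE approach}\label{sec:fbsde}

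In terms of the marginal utility process $R=e^{-P}$, the FBSDE of \cite{NS} consists of \eqref{eq:X} and
\begin{equation}\label{eq:P}
P_t=p+\frac12\int_0^t|q_s|^2ds-\int_0^tq_s\,dW_s,\qquad q=\nabla g(Z),\qquad P_T=\ell(X_T+H).
\end{equation}
(Their backward component is $\ell^{-1}(P)-X$.) A \emph{solution} at $x$ is a pair $(Z,p)$ satisfying these equations with $Z$ in BMO and $p\in\R$. It defines a measure $d\Q=e^{p-P_T}d\P$ and a $\Q$-Brownian motion $W^\Q=W-\int q\,dt$.

\begin{theorem}\label{th:C2}
Let $H$ be bounded. For every $x$ there is exactly one solution $(Z,p)$, and $Z$ is optimal in $\Theta$. The function $v$ is twice continuously differentiable, $v'(x)=e^{-p}$, and
\[
-\frac{v''(x)}{v'(x)}=\min_{\varphi\in L^2(d\Q\times dt)}\E^\Q\Big[\int_0^T\varphi_t\cdot\nabla^2g(Z_t)\varphi_t\,dt+A(X_T+H)\Big(1+\int_0^T\varphi_t\,dW^\Q_t\Big)^2\Big].
\]
For every $t$, $V(t,\cdot)$ has a version that satisfies \textbf{(U)} with the same constants $a_\pm$.
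\end{theorem}

Non-exponential utilities satisfying \textbf{(U)} do not meet the growth conditions of the existence theorem in \cite{NS}, so we prove existence as well.

\section{Limits of the connection with BSPDEs}\label{sec:bspde}

We recall the class of random fields for which the BSPDE is derived in \cite{NS}.

\begin{definition}\label{def:reg}
$V$ is a \emph{regular family of semimartingales} if it is $C^2$ in $x$ and, for every $x$,
\begin{equation}\label{eq:dec}
dV(t,x)=-b(t,x)\,dt+\alpha(t,x)\,dW_t,\qquad dV_x(t,x)=-b_x(t,x)\,dt+\alpha_x(t,x)\,dW_t,
\end{equation}
where $b_x,\alpha_x$ are the $x$-derivatives of $b,\alpha$. It belongs to $\cV^{1,2}$ if in addition $b,\alpha,\alpha_x$ are continuous in $x$ and $\E\int_0^T\max_{|x|\le c}(|b|+|b_x|+|\alpha|^2+|\alpha_x|^2)\,dt<\infty$ for all $c$.
\end{definition}

A \emph{modulus} is an increasing function $\mu:(0,\infty)\to(0,\infty)$ with $\mu(0+)=0$. The following is our main result.

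\begin{theorem}\label{th:main}
Suppose that $g$ is not quadratic and $U$ is not exponential. For every modulus $\mu$ there is a bounded endowment $H$ such that:
\begin{itemize}
\item[(i)] $\displaystyle\limsup_{h\downarrow0}\frac{v''(h)-v''(0)}{\mu(h)}=\limsup_{h\downarrow0}\frac{v''(-h)-v''(0)}{\mu(h)}=+\infty$;
\item[(ii)] no modification of $V$ belongs to $\cV^{1,2}$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:prud}
An agent is prudent if her marginal utility is convex \cite{Kim}. By (i), $v''$ is not monotone near zero. So the indirect utility is not prudent, even if $U'''>0$.
\end{remark}

The next example shows that removing the integrability conditions from Definition \ref{def:reg} does not help in general.

\begin{theorem}\label{th:semi}
Let $d=2$ and $g(z)=\sqrt{1+z_1^2}-1$, and suppose that $U$ is not exponential. For every $c_0>0$ there is a bounded endowment such that, for all $|x|\le c_0$, no modification of $V_x(\cdot,x)$ is a semimartingale.
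\end{theorem}

\section{Regularity of the value function}\label{sec:reg}

In this section we add:

\medskip\noindent\textbf{(U$^\infty$)} $A$ has bounded derivatives of all orders.

\medskip\noindent The two regular cases of \cite{NS} then remain regular for every bounded endowment.

\begin{proposition}\label{pr:conv}
Assume \textbf{(U$^\infty$)}. Suppose that $U$ is exponential, or that $g(z)=\frac\gamma2|z|^2-\eta\cdot z$ with $\gamma\ge0$ and $\eta\in\R^d$. Then for every bounded $H$, $v\in C^\infty$ and $V$ has a modification in $\cV^{1,2}$. If $U'''\ge0$, then $v'''\ge0$.
\end{proposition}

\begin{corollary}\label{cor}
Assume \textbf{(U$^\infty$)}. Let $d=1$, or let $g$ be rotation invariant up to a linear term. The following are equivalent:
\begin{itemize}
\item[(a)] $U$ is exponential or $g$ is quadratic;
\item[(b)] $V$ has a modification in $\cV^{1,2}$ for every bounded $H$;
\item[(c)] $v\in C^\infty$ for every bounded $H$;
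\item[(d)] $v''$ is locally H\"older continuous for every bounded $H$.
\end{itemize}
If $U'''\ge0$, they are also equivalent to: (e) $v'$ is convex for every bounded $H$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

Under \textbf{(G)} and \textbf{(U)} the FBSDE is always solvable and the value function is always $C^2$. For a non-exponential investor, any nonlinearity of the price impact rules out further smoothness, prudence and membership of $\cV^{1,2}$ for some bounded endowment. A BSPDE theory for general drivers therefore has to start from weaker hypotheses. We do not claim that the BSPDE itself fails. Our endowments are path dependent, and we leave open the case of smooth functions of $W_T$. We also leave open higher regularity for quadratic drivers in $d\ge2$ whose Hessian is not a multiple of the identity.

\begin{thebibliography}{99}\small
\bibitem{ARS} M. Anthropelos, S. Robertson and K. Spiliopoulos. Optimal investment, derivative demand, and arbitrage under price impact. \emph{Math. Finance} 31 (2021).
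\bibitem{BK} P. Bank and D. Kramkov. A model for a large investor trading at market indifference prices. II: Continuous-time case. \emph{Ann. Appl. Probab.} 25 (2015).
\bibitem{CJPS} E. \c{C}inlar, J. Jacod, P. Protter and M. Sharpe. Semimartingales and Markov processes. \emph{Z. Wahrsch. Verw. Gebiete} 54 (1980).
\bibitem{EM} N. El Karoui and M. Mrad. An exact connection between two solvable SDEs and a nonlinear utility stochastic PDE. \emph{SIAM J. Financial Math.} 4 (2013).
\bibitem{FI} A. Fromm and P. Imkeller. Utility maximization via decoupling fields. arXiv:1711.06033.
\bibitem{FS} M. Fukasawa and M. Stadje. Perfect hedging under endogenous permanent market impacts. \emph{Finance Stoch.} 22 (2018).
\bibitem{HHIRZ} U. Horst, Y. Hu, P. Imkeller, A. R\'eveillac and J. Zhang. Forward-backward systems for expected utility maximization. \emph{Stochastic Process. Appl.} 124 (2014).
\bibitem{Kaz} N. Kazamaki. \emph{Continuous Exponential Martingales and BMO}. Springer, 1994.
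\bibitem{Kim} M. Kimball. Precautionary saving in the small and in the large. \emph{Econometrica} 58 (1990).
\bibitem{Kob} M. Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. \emph{Ann. Probab.} 28 (2000).
\bibitem{KS} D. Kramkov and M. S\^irbu. On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. \emph{Ann. Appl. Probab.} 16 (2006).
\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound. \emph{Machine Learning} 2 (1988).
\bibitem{MT1} M. Mania and R. Tevzadze. Backward stochastic PDEs related to the utility maximization problem. \emph{Georgian Math. J.} 17 (2010).
\bibitem{MT2} M. Mania and R. Tevzadze. On regularity of primal and dual dynamic value functions related to investment problem. arXiv:1604.00525.
\bibitem{MSZ} O. Mostovyi, M. S\^irbu and T. Zariphopoulou. On the analyticity of the value function in optimal investment and stochastically dominant markets. arXiv:2002.01084.
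\bibitem{NS} T. Nguyen and M. Stadje. Utility maximization under endogenous pricing. \emph{Math. Oper. Res.}, doi:10.1287/moor.2023.0376; arXiv:2005.04312.
\end{thebibliography}

\appendix

\section{BMO processes and elementary estimates}

A process $Z$ is in BMO if $\E[\int_t^T|Z_s|^2ds|\F_t]$ is bounded uniformly in $t$. We use the following facts from \cite{Kaz}, in which all constants depend only on the BMO norms. If $Z$ is in BMO, then $\int_0^T|Z|^2dt$ has an exponential moment. If $q$ is in BMO, then $\mathcal E(\int q\,dW)$ is the density process of a measure $\Q$ and satisfies a conditional reverse H\"older inequality with some exponent larger than one. Moreover, the BMO norms under $\P$ and $\Q$ are equivalent. We call $q$ the kernel of $\Q$.

Let $u$ satisfy \textbf{(U)}. Integrating the bounds on $-u''/u'$ gives
\begin{equation}\label{eq:ratio}
a_-\le u'/|u|\le a_+,\qquad \min(e^{-a_-\xi},e^{-a_+\xi})\le \frac{u(y+\xi)}{u(y)}\le e^{a_+|\xi|}.
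\end{equation}
Define
\[
D_g(z;\zeta)=g(z+\zeta)-g(z)-\nabla g(z)\cdot\zeta,\qquad D_u(y;\xi)=\frac{u(y)+u'(y)\xi-u(y+\xi)}{u'(y)},
\]
and $E_a(\xi)=(e^{-a\xi}-1+a\xi)/a$. Then
\begin{equation}\label{eq:D}
0\le D_g(z;\zeta)\le C|\zeta|^2,\qquad E_{a_-}(\xi)\le D_u(y;\xi)\le E_{a_+}(\xi).
\end{equation}

\begin{lemma}\label{le:bmo}
Let $\zeta_n$ and the kernels of $\Q_n$ be bounded in BMO, and let $K_n\ge0$. If $\E^{\Q_n}[K_n+E_{a_-}(\int_0^T\zeta_ndW^{\Q_n}-K_n)]\to0$, then $\zeta_n\to0$ in $L^2(d\P\times dt)$.
\end{lemma}

\begin{proof}
The stochastic integrals tend to zero in $\Q_n$-probability and have bounded fourth moments. Hence $\E^{\Q_n}\int|\zeta_n|^2dt\to0$. All moments of $\int|\zeta_n|^2dt$ under $\Q_n$ are bounded, so they all tend to zero. Since $d\P/d\Q_n$ is bounded in $L^{1+\delta}(\Q_n)$ for some $\delta>0$, H\"older's inequality gives the claim.
\end{proof}

\section{Proofs of Section \ref{sec:fbsde}}

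We need random horizons and utilities. A \emph{datum} $(\sigma,u)$ consists of a stopping time $\sigma\le T$ and an $\F_\sigma$-measurable random function $u$ that satisfies \textbf{(U)} and $|\log(u'/U')|\le K_0$ for a constant $K_0$. Its value function is $v(x)=\sup_\Theta\E u(X_\sigma)$. Solutions are defined as in Section \ref{sec:fbsde}, on $[0,\sigma]$ and with terminal condition $e^{-P_\sigma}=u'(X_\sigma)$. In this section, integrals without limits are over $[0,\sigma]$.

\begin{lemma}\label{le:ex}
For every datum and every $x$ there is exactly one solution $(Z,p)$, and $Z$ is optimal. The BMO norm of $Z$ and $|P-\ell(X)|$ are bounded in terms of $K_0$, $T$, $a_\pm$, $|\nabla g(0)|$ and $\sup|\nabla^2g|$. For every $h\in\R$,
\begin{equation}\label{eq:id}
e^p\big(v(x)+e^{-p}h-v(x+h)\big)=\inf_{\zeta\in\mathrm{BMO}}\E^\Q\big[K+D_u(X_\sigma;\xi)\big],
\end{equation}
where $K=\int D_g(Z;\zeta)\,dt$ and $\xi=h+\int\zeta\,dW^\Q-K$.
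\end{lemma}

\begin{proof}
\emph{Step 1: a priori bounds.} On $\{|Z|\le n\}$ the functional $\E u(X_\sigma)$ is concave and $L^2$-continuous, so it has a maximizer $Z=Z^n$, with value $v_n$. Put $e^{-P_t}=R_t=\E[u'(X_\sigma)|\F_t]$ and write $dR=Rq\,dW$. By Doob's inequality, $\sup|X|$ and $\sup|P|$ have all exponential moments. The first order condition is $\E\int R\,(q-\nabla g(Z))\cdot(Z'-Z)dt\le0$ for all $|Z'|\le n$. Thus $q-\nabla g(Z)$ is a nonnegative multiple of $Z$ and vanishes where $|Z|<n$. In particular $q\cdot Z\ge\nabla g(0)\cdot Z$.

Let $m$ be a mollification of $\ell^{-1}$, so that $m-\ell^{-1}$ and $m''$ are bounded and $1/a_+\le m'\le1/a_-$. The process $Y=m(P)-X$ has a bounded terminal value and satisfies
\begin{equation}\label{eq:Y}
dY=\big(\tfrac12(m'+m'')(P)|q|^2+g(Z)\big)dt-\beta\,dW,\qquad\beta=m'(P)q+Z.
\end{equation}
The bound on $q\cdot Z$ gives $|q|^2+|Z|^2\le C(1+|\beta|^2)$. So the drift is at most $C_1(1+|\beta|^2)$ in absolute value, and we can use the usual exponential transform \cite{Kob}. For $\lambda=\pm(2C_1+2)$, the drift of $\exp(\lambda Y_t+|\lambda|C_1t)$ is at least $|\lambda||\beta|^2$ times the process, and its supremum is integrable. This bounds $Y$, and then the BMO norms of $\beta$, $q$ and $Z$, uniformly in $n$ and $x$.

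\emph{Step 2: existence.} For $n\le n'$ let $\Q'$ have kernel $q^{n'}$, and put $\zeta=Z^n-Z^{n'}$ and $K=\int(g(Z^n)-g(Z^{n'})-q^{n'}\cdot\zeta)dt$. Convexity and the first order condition give $K\ge0$. We have $X^n_\sigma-X^{n'}_\sigma=\int\zeta\,dW^{\Q'}-K$, and therefore
\[
v_{n'}-v_n=R^{n'}_0\,\E^{\Q'}\big[K+D_u(X^{n'}_\sigma;X^n_\sigma-X^{n'}_\sigma)\big].
\]
The $v_n$ increase and are negative, and $R_0^{n'}$ is bounded away from zero. By Lemma \ref{le:bmo}, $Z^n$ converges in $L^2$ to some $Z$ with the same BMO bound. By the reverse H\"older inequality, $u'(X^n_\sigma)\to u'(X_\sigma)$ in $L^{1+\delta}$ for some $\delta>0$. Hence $q^n$ converges in measure to the kernel $q$ of the limit. Since $q^n=\nabla g(Z^n)$ outside a set of measure $O(n^{-2})$, we get $q=\nabla g(Z)$. So we have a solution with the stated bounds.

\emph{Step 3: BMO strategies suffice.} Let $X'$ be the wealth of some $Z'\in\Theta$ with $\E u(X'_\sigma)>-\infty$, and let $\tau\le\sigma$ be a stopping time. Let $\Q_0$ have constant kernel $\nabla g(0)$, with conditional density $L$ on $[\tau,\sigma]$. Convexity gives $X'_\sigma-X'_\tau\le\Xi:=\int_\tau^\sigma Z'dW^{\Q_0}$, and $\E[L\Xi|\F_\tau]=0$ because $L$ and $Z'$ are square integrable. Apply $e^{-a\Xi}+ar\Xi\ge r(1-\log r)$ with $r=\varepsilon L/a$ and $\varepsilon<1$ to get
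\[
\min(e^{-a_-\Xi},e^{-a_+\Xi})+\varepsilon L\Xi\ge\varepsilon L\big(a_+^{-1}\log(1/\varepsilon)-C-C|\log L|\big).
\]
Fix $\varepsilon$ small and take conditional expectations. By \eqref{eq:ratio} we obtain $|U(X'_\tau)|\le C\,\E[|U(X'_\sigma)|\,|\F_\tau]$. As $u/U$ is bounded above and below, the variables $u(X'_\tau)$ are uniformly integrable. Stopping $Z'$ when $\int_0^t|Z'|^2ds$ reaches $n$ thus gives BMO strategies whose expected utilities converge to that of $Z'$.

\emph{Step 4: verification.} Given any solution, the strategy $Z+\zeta$ started from $x+h$ has terminal wealth $X_\sigma+\xi$. Its expected utility is $\E u(X_\sigma)+e^{-p}\E^\Q[\xi-D_u(X_\sigma;\xi)]$, and $\E^\Q\xi=h-\E^\Q K$ for $\zeta$ in BMO. With Step 3 this proves optimality and \eqref{eq:id}. Uniqueness follows from Lemma \ref{le:bmo}.
\end{proof}

For the solution at $x$ put $\Gamma=\nabla^2g(Z)$, $A_\sigma=-(u''/u')(X_\sigma)$ and $M^\varphi=1+\int\varphi\,dW^\Q$, and let
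\begin{equation}\label{eq:a}
a=\min_{\varphi\in L^2(d\Q\times dt)}\E^\Q\Big[\int\varphi\cdot\Gamma\varphi\,dt+A_\sigma(M^\varphi)^2\Big]\in[a_-,a_+].
\end{equation}
The minimum exists by coercivity. By martingale representation, $\varphi$ is the minimizer if and only if
\begin{equation}\label{eq:foc}
A_\sigma M^\varphi=y-\int\Gamma\varphi\,dW^\Q\quad\text{for a constant }y.
\end{equation}
Multiplying by $M^\varphi$ and taking expectations shows that then $y=a$.

\begin{lemma}\label{le:exp}
For every datum, $v\in C^2$, $v'(x)=e^{-p}$ and $v''(x)=-a\,e^{-p}$. Moreover, let $\kappa_n\to1$, and let $c_n$ be uniformly bounded $\F_\sigma$-measurable variables tending to zero in probability. Let $v_n$ be the value function for the utility $u_n=u(\cdot+c_n)$ and the driver $g_n=\kappa_n^2g(\cdot/\kappa_n)$. Then $v_n,v_n',v_n''$ converge at $x$ to $v,v',v''$.
\end{lemma}

\begin{proof}
Let $(Z_n,p_n)$ solve the $n$-th problem at $x$, with terminal wealth $X_n$ and measure $\Q_n$.

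\emph{Step 1: stability.} Moving a strategy $Z'$ from one problem to the other changes the argument of $u$ by at most $\delta_n=|c_n|+C|\kappa_n-1|\int(1+|Z'|^2)dt$. For $Z'=Z$ and for $Z'=Z_n$ we have $e^{a_+\delta_n}\to1$ in every $L^r$, $r<\infty$. Also $u(X_\sigma)$ and $u_n(X_n)$ are bounded in $L^{1+\delta}$. By \eqref{eq:ratio}, the expected utilities change by $o(1)$. Hence $v_n(x)\to v(x)$, and $(Z_n)$ is a maximizing sequence for the limit problem. Step 4 above and Lemma \ref{le:bmo} give $Z_n\to Z$ in $L^2$. Consequently $X_n\to X_\sigma$ in probability, $p_n\to p$, and $\Q_n\to\Q$ in total variation.

Now let $0\ne h=h_n\to0$ and $J_n=e^{p_n}h^{-2}(v_n(x)+e^{-p_n}h-v_n(x+h))$. We show that $J_n\to a/2$.

\emph{Step 2: upper bound.} Take $\zeta=h\varphi$ in \eqref{eq:id} with $\varphi$ bounded. Then $K/h^2$ is bounded and tends to $\frac12\int\varphi\cdot\Gamma\varphi\,dt$ in probability. Also $\xi/h\to M^\varphi$ in probability, with uniformly Gaussian tails under $\Q_n$. By \eqref{eq:D} we may pass to the limit. Bounded $\varphi$ are dense, so $\limsup J_n\le a/2$.

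\emph{Step 3: lower bound.} Fix $y\in\R$ and a bounded $\varphi$. The processes $\psi_n=(\nabla g_n(Z_n+h\varphi)-\nabla g_n(Z_n))/h$ are uniformly bounded and tend to $\Gamma\varphi$ in measure. Let $\tau_n$ be the first time at which $|y-\int_0^t\psi_ndW^{\Q_n}|=|h|^{-1/2}$, capped at $\sigma$. Put $N_n=y-\int_0^{\tau_n}\psi_ndW^{\Q_n}$ and $\theta_n=(1+|h|^{1/2})^{-1}$. Then $\Q_n(\tau_n<\sigma)\to0$ and $1-\theta_nhN_n\ge\theta_n$.

Let $D_n^*$ be the convex conjugate of $D_{u_n}(X_n;\cdot)$. For every $\zeta$ in BMO, Fenchel's inequality with slope $\theta_nhN_n$ gives
\[
\E^{\Q_n}[K+D_{u_n}(X_n;\xi)]\ge\theta_n\Big(h^2y+\E^{\Q_n}\!\int_0^{\tau_n}\!\big(D_{g_n}(Z_n;\zeta)-h\psi_n\cdot\zeta\big)dt\Big)-\E^{\Q_n}D_n^*(\theta_nhN_n).
\]
The integrand is convex in $\zeta$ and minimal at $\zeta=h\varphi$. By \eqref{eq:D}, $0\le D_n^*(r)\le Cr^2$ for $|r|\le\frac12$. Further, $D_n^*(r)/r^2\to1/(2A_\sigma)$ in probability as $n\to\infty$ and $r\to0$. Hence
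\[
\liminf J_n\ge y-\frac12\E^\Q\Big[\int\varphi\cdot\Gamma\varphi\,dt+A_\sigma^{-1}\Big(y-\int\Gamma\varphi\,dW^\Q\Big)^2\Big].
\]
The right side is $L^2$-continuous in $\varphi$. By \eqref{eq:foc} it equals $a/2$ for $y=a$ and the minimizer $\varphi$.

\emph{Step 4: derivatives.} Taking $c_n=0$ and $\kappa_n=1$ gives $v'(x)=e^{-p}$. Add the expansion at $x$ with step $h$ to the expansion at $x+h$ (that is, $c_n=h_n$) with step $-h$. This gives $v'(x)-v'(x+h)=h(ae^{-p}+o(1))$, so $v''(x)=-ae^{-p}$. The same holds for each $v_n$, with a constant $a_n$. Choosing $h_n\to0$ with $|2J_n-a_n|\le1/n$ shows that $a_n\to a$. For deterministic $c_n$ this is the continuity of $v''$.
\end{proof}

By Brownian scaling, the problem with horizon $s$ and driver $g$ is equivalent to the problem with horizon $T$ and driver $\kappa^2g(\cdot/\kappa)$, where $\kappa^2=s/T$. So Lemma \ref{le:exp} includes continuity in the horizon.

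From now on endowments are taken to be bounded Borel functions of the path, and $\omega\otimes_\sigma\omega'$ denotes concatenation at $\sigma$.

\begin{lemma}\label{le:dp}
Let $\sigma\le T$ be a stopping time. Let $u(\omega,\cdot)$ be the value function for the horizon $T-\sigma(\omega)$ and the endowment $H(\omega\otimes_\sigma\cdot)$. Then $(\sigma,u)$ is a datum with value function $v$. Its solution at $x$ is the restriction of the solution for $H$, and $u(X_\sigma)=\E[U(X_T+H)|\F_\sigma]$. For $\sigma=t$, $u$ is a version of $V(t,\cdot)$.
\end{lemma}

\begin{proof}
By Step 2 of Lemma \ref{le:ex}, separability and scaling, $u(\omega,x)$ is a supremum over one countable family of bounded strategies. This gives measurability and, for $\sigma=t$, the inequality $u\le V(t,\cdot)$. The reverse inequality follows by conditioning. Lemmas \ref{le:ex} and \ref{le:exp} show that $(\sigma,u)$ is a datum. For almost every $\omega$, the part after $\sigma$ of the solution for $H$ solves the shifted problem at $X_\sigma(\omega)$. Hence $u'(X_\sigma)=e^{-P_\sigma}$ and $u(X_\sigma)=\E[U(X_T+H)|\F_\sigma]$. So the restriction is the solution for $(\sigma,u)$, and its value is $v(x)$.
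\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:C2}.} Apply Lemmas \ref{le:ex} and \ref{le:exp} to $(T,U(\cdot+H))$, and Lemma \ref{le:dp} with $\sigma=t$. \qed

\section{Proofs of Section \ref{sec:bspde}}

For a value function $v$ let $w(p)$ be the wealth at which $v'=e^{-p}$. Then $\rho=w'$ is continuous with values in $[1/a_+,1/a_-]$, and $\rho(p)$ is the risk tolerance $-v'/v''$ at $w(p)$. Below, $G$ denotes a standard normal variable.

\begin{lemma}\label{le:two}
Suppose that $g$ is not linear and $U$ is not exponential. For every horizon there is a bounded $H_1$ whose function $\rho$ differs from that of the zero endowment.
\end{lemma}

\begin{proof}
Otherwise all value functions are translates of each other, since they vanish at $+\infty$. Then $F(p)=v(w(p))$ does not depend on the endowment.

Fix $z\in\R^d$ and $p\in\R$. Start \eqref{eq:X} and \eqref{eq:P} from $(0,p)$ with $Z=z$ until $|W|$ reaches $n$. Afterwards use $Z=\hat z(P)$, where $\hat z(p)$ minimizes $\frac12|\cdot|^2+m'(p)g$. The function $\hat z$ is bounded and Lipschitz, and it makes $\beta$ vanish in \eqref{eq:Y}. So $Y$ is bounded. Hence $H:=\ell^{-1}(P_T)-X_T$ is bounded, and $(Z,p)$ is the solution for this endowment at $0$.

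With the bounded function $\phi=(U/U')\circ\ell^{-1}$ we get $e^pF(p)=\E^\Q\phi(P_T)$. Letting $n\to\infty$ yields
\[
e^pF(p)=\E\,\phi(p-s/2+\sqrt s\,G),\qquad s=T|\nabla g(z)|^2 .
\]
The closure of the range of $\nabla g$ is convex and is not a point, so it does not lie on a sphere. Thus $s$ takes two different values. The Fourier transforms of the two Gaussian laws differ at every nonzero frequency, so the Fourier transform of $\phi$ is supported at the origin. Being bounded, $\phi$ is constant. Then $U$ is exponential, a contradiction.
\end{proof}

\begin{lemma}\label{le:z0}
If $g$ is not quadratic, there are $z_0\ne0$ and $\nu$ in $\R^d$ such that
\[
\Psi(y):=\tfrac12\nu\cdot\nabla^2g(z_0)\nu-y^{-2}D_g(z_0;y\nu),\qquad\Psi(0):=0,
\]
satisfies $\E[G^2\Psi(G)]>0$. The function $\Psi$ is bounded and continuous.
\end{lemma}

\begin{proof}
The last claim follows from \textbf{(G)}. If the first fails, then $\E g(z+G\nu)-g(z)\ge\frac12\nu\cdot\nabla^2g(z)\nu$ for all $\nu$ and, by continuity, for all $z$. Put $\phi(s)=\nu\cdot\nabla^2g(s\nu)\nu$. It\^o's formula gives $\phi(s)\le\int_0^1\E\phi(s+\sqrt t\,G)dt$. So $\phi$ is bounded, continuous and subharmonic for a centered random walk whose steps have a density and finite variance. Along this walk $\phi$ converges almost surely, and the walk visits every interval infinitely often. Hence $\phi$ is constant. This gives $g(\nu)=\nabla g(0)\cdot\nu+\frac12\nu\cdot\nabla^2g(0)\nu$ for all $\nu$, a contradiction.
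\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:main}.} We may assume $\mu(h)\ge h$.

\emph{Step 1: continuations with prescribed risk aversion.} Take $H_1$ from Lemma \ref{le:two} for the horizon $T$. For $s\in[T/2,T]$ and $\lambda\in[0,1]$, let $u_{s,\lambda}$ be the value function for the horizon $s$ and the endowment $\lambda H_1^s$. Here $H_1^s$ is $H_1$ evaluated at the path $(\sqrt{T/s}\,W_{st/T})_{t\le T}$. Let $w(s,\lambda,p)$ and $a(s,\lambda,p)$ be the wealth and the risk aversion of $u_{s,\lambda}$ at marginal utility $e^{-p}$. By Lemma \ref{le:exp}, these functions and $u_{s,\lambda}''(x)$ are jointly continuous.

Choose $p_0$ with $a(T,0,p_0)\ne a(T,1,p_0)$, and let $a_0$ be the midpoint of these two numbers. By the intermediate value theorem there is $\delta\in(0,T/2)$ such that $a(s,\lambda,p)=a$ has a root $\lambda$ whenever $T-s$, $|p-p_0|$ and $|a-a_0|$ are at most $\delta$. The smallest root $\lambda(s,p,a)$ is a Borel function.

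\emph{Step 2: the endowment.} Take $z_0,\nu,\Psi$ from Lemma \ref{le:z0} and put $q=\nabla g(z_0)$, $\Gamma=\nabla^2g(z_0)$. Fix $r,t_0>0$ with $2t_0\le\delta$ and $|q|r+|q|^2t_0\le\delta$. Let $\varepsilon_k=1/k!$ for $k\ge1$. Let $h_k$ be numbers of sign $(-1)^k$ with $h_k^2\le t_0/2$, to be fixed in Step 3. Place disjoint intervals $I_k\subset(t_0,2t_0]$ of length $\varepsilon_kh_k^2$ so that they decrease to $t_0$. Put $f=\sum_kh_k^{-1}\one_{I_k}$, so that $\int_{I_k}f^2dt=\varepsilon_k$. Define
\begin{gather*}
X_t=z_0\cdot W_t-g(z_0)t,\qquad P_t=p_0+\tfrac12|q|^2t-q\cdot W_t,\\
M_t=1+\int_0^tf\nu\cdot(dW-q\,ds),\qquad N_t=a_0-\int_0^tf\,\Gamma\nu\cdot(dW-q\,ds).
\end{gather*}
Let $\sigma$ be the first time at which $|W|=r$, $|M-1|=\frac12$ or $|N/M-a_0|=\delta$, capped at $2t_0$. With $\Lambda=\lambda(T-\sigma,P_\sigma,N_\sigma/M_\sigma)$ set
\[
H=w(T-\sigma,\Lambda,P_\sigma)-X_\sigma+\Lambda\,H_1^{T-\sigma}(W_{\sigma+\cdot}-W_\sigma).
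\]
This endowment is bounded. The datum $(\sigma,u)$ of Lemma \ref{le:dp} is given by
\[
u(X_\sigma+\xi)=u_{T-\sigma,\Lambda}\big(w(T-\sigma,\Lambda,P_\sigma)+\xi\big).
\]
Thus $u'(X_\sigma)=e^{-P_\sigma}$ and $A_\sigma=N_\sigma/M_\sigma$.

The first identity says that $(z_0,p_0)$ is the solution at $x=0$ on $[0,\sigma]$. From now on $X$, $R=e^{-P}$ and $\Q$ refer to the solution for $H$ on all of $[0,T]$. The second identity says that $\varphi=f\nu$ satisfies \eqref{eq:foc} with $y=a_0$. Since $f=0$ on $[0,t_0]$, both statements also hold for the problem restarted at a time $s\le t_0$, on $\{s<\sigma\}$. Hence $V_x(s,X_s)=R_s$ and $V_{xx}(s,X_s)=-a_0R_s$ there. For such $s$ define $\Upsilon_s$ by
\begin{equation}\label{eq:Ups}
V(s,X_s+h)=V(s,X_s)+R_s\big(h-\tfrac12a_0h^2+h^2\Upsilon_s(h)\big).
\end{equation}
Then $\Upsilon_s(h)\to0$ as $h\to0$, and $|\Upsilon_s(h)|\le C$ for $|h|\le1$ by \eqref{eq:D}.

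\emph{Step 3: a test strategy, and the proof of (i).} Insert $\zeta=hf\nu$ in \eqref{eq:id} for the restarted problem. Then $\xi=hM_\sigma-K$ with $0\le K\le Ch^2$. The parameters in Step 1 range over a compact set. So there is a modulus $\mu_0$, \emph{independent of the $h_k$}, such that $h^{-2}D_u(X_\sigma;\xi)\le\frac12A_\sigma M_\sigma^2+\mu_0(|h|)$. Also
\[
h^{-2}K=\int_s^\sigma f^2\big(\tfrac12\nu\cdot\Gamma\nu-\Psi(hf)\big)dt .
\]
Since $f\nu$ attains the value $a_0$ in \eqref{eq:a}, we obtain
\[
\Upsilon_s(h)\ge\sum_j\varepsilon_j\pi_j(s)\Psi(h/h_j)-\mu_0(|h|),\qquad \pi_j(s):=\E^\Q\Big[\frac{|I_j\cap[0,\sigma]|}{|I_j|}\Big|\F_s\Big].
\]
Now choose the $h_k$ recursively, so small that
\begin{equation}\label{eq:hk}
\mu(k|h_k|)+\mu_0(k|h_k|)+\max_{j<k}\,\sup_{|h|\le k|h_k|}|\Psi(h/h_j)|\le\varepsilon_k^2 .
\end{equation}
As $\sum_{j>k}\varepsilon_j\le\varepsilon_k/k$, this gives
\begin{equation}\label{eq:low}
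\Upsilon_s(h)\ge\varepsilon_k\big(\pi_k(s)\Psi(h/h_k)-C/k\big)\qquad\text{for }|h|\le k|h_k| .
\end{equation}
Moreover $\pi_k(s)\to\pi(s):=\Q(\sigma>t_0|\F_s)$ in $L^1(\Q)$, uniformly in $s$. Note that $\sigma>t_0$ whenever $|W|<r$ on $[0,t_0]$.

Pick $y_0$ with $\Psi(y_0)>0$. By \eqref{eq:low}, $\Upsilon_0(y_0h_k)\ge c\varepsilon_k$ for some $c>0$ and all large $k$. Taylor's formula gives $x_k$ between $0$ and $y_0h_k$ with $v''(x_k)-v''(0)\ge2cR_0\varepsilon_k$. The signs of the $x_k$ alternate, and $\mu(|x_k|)\le\varepsilon_k^2$ for large $k$. This proves (i).

\emph{Step 4: what regularity would imply.} Suppose that $V$ has a modification in $\cV^{1,2}$. Let $c$ bound $|X|$ on $[0,\sigma]$, and put $L_s=1+\max_{|x|\le c}|b_x(s,x)|$, which is integrable. Set
\[
\bar b=q\cdot z_0-g(z_0)+\tfrac12a_0|z_0|^2,\qquad b^\circ_s=(b(s,X_s)-\bar bR_s)\one_{s<\sigma}.
\]
Let $t\le t_0/2$ and let $\tau>0$ be small. Let $\vartheta$ be the first time after $t$ at which $|W-W_t|=\tau^{2/5}$, capped at $t+\tau$. Put $B=\{\vartheta=t+\tau\}$ and $\Delta=X_t-X_{t+\tau}$. Given $\F_t$, the event $B^c$ has probability $O(\tau^2)$ under $\P$, and also under $\Q$ by the reverse H\"older inequality. On $\Omega_t=\{\sup_{s\le t}|W_s|\le r/2\}$ we have $\vartheta<\sigma$, and we compute
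\[
\Sigma=\E[V(t+\tau,X_t)-V(t,X_t)|\F_t]
\]
on this event in two ways.

First, $V(s,X_s)$ is a martingale bounded in absolute value by $R_s/a_-$, and $V(s,X_t)$ is bounded. On $B$ we have $\Delta=g(z_0)\tau-z_0\cdot(W_{t+\tau}-W_t)$, and $R$ is a geometric Brownian motion with volatility $q$. So \eqref{eq:Ups} gives
\[
\Sigma=-\bar bR_t\tau+\E[\one_BR_{t+\tau}\Delta^2\Upsilon_{t+\tau}(\Delta)|\F_t]+O(\tau^2).
\]

Second, by the continuity and integrability of $b$ and $\alpha$, we may substitute $x=X_t$ in \eqref{eq:dec} on $[t,t+\tau]$. The resulting continuous process is bounded, so stopping it at $\vartheta$ gives
\[
\Sigma=-\E\Big[\int_t^\vartheta b(s,X_t)\,ds\Big|\F_t\Big]+O(\tau^2).
\]

On $[t,\vartheta]$ we have $|X_s-X_t|+|R_s-R_t|\le C\tau^{2/5}$. Comparing the two formulas, we find on $\Omega_t$ that
\begin{equation}\label{eq:two}
\Big|\E\Big[\one_BR_{t+\tau}\frac{\Delta^2}\tau\Upsilon_{t+\tau}(\Delta)+\frac1\tau\int_t^\vartheta b_s^\circ ds\Big|\F_t\Big]\Big|\le C\tau^{2/5}\,\E\Big[\frac1\tau\int_t^{t+\tau}L_sds\Big|\F_t\Big].
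\end{equation}
Let $\tau\to0$, with all limits in $L^1(d\P\times dt)$ on $\{t\le t_0/2,\ \omega\in\Omega_t\}$. The right side tends to zero. So does the first term on the left: use the Cauchy--Schwarz inequality, substitute $s=t+\tau$, and apply dominated convergence to $\sup_{|h|\le C\tau^{2/5}}|\Upsilon_s(h)|$. The second term tends to $b_t^\circ$, by continuity of translations in $L^1$. Hence $b^\circ=0$ almost everywhere on this set.

Now restrict to $t\le t_0/4$ and $\Omega_t'=\{\sup_{s\le t}|W_s|\le r/4\}$. There the integral of $b^\circ$ in \eqref{eq:two} vanishes for small $\tau$. Therefore
\begin{equation}\label{eq:rate}
\int_0^{t_0/4}\E\Big[\one_{\Omega_t'\cap B}R_{t+\tau}\frac{\Delta^2}\tau\Upsilon_{t+\tau}(\Delta)\Big]dt\le C\tau^{2/5}.
\end{equation}

\emph{Step 5: proof of (ii).} Take $\tau=h_k^2/|z_0|^2$. On $\Omega_t'\cap B$ we have $\Delta/h_k=G+O(|h_k|)$, with $G$ standard normal and independent of $\F_t$. The event $\{|\Delta|>k|h_k|\}$ contributes $O(e^{-k^2/4})=o(\varepsilon_k)$ to \eqref{eq:rate}. On its complement we use \eqref{eq:low}. Since $R\pi$ is a continuous martingale, $R_{t+\tau}\pi_k(t+\tau)\to R_t\pi(t)$ in $L^1$. So the left side of \eqref{eq:rate} is at least
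\[
\varepsilon_k\Big(|z_0|^2\,\E[G^2\Psi(G)]\int_0^{t_0/4}\E[\one_{\Omega_t'}R_t\pi(t)]\,dt-o(1)\Big),
\]
and the constant is positive. By \eqref{eq:hk}, $|h_k|\le\varepsilon_k^2$, so the right side of \eqref{eq:rate} is $O(\varepsilon_k^{8/5})$. This is a contradiction. \qed

\medskip
For the rest of this section, $d=2$ and $g(z)=\sqrt{1+z_1^2}-1$. Call $w$ \emph{attainable} with horizon $s$ and bound $K_1$ if it belongs to a problem with horizon $s$ and $|H|\le K_1$. Adding a constant to $H$ subtracts it from $w$. Since $\nabla g(0)=0$, solutions can be extended by $Z=0$, so the horizon can be increased without changing $w$.

Let $w_j$ be attainable with a common horizon $s$ and a common bound, through endowments $H_j$ with value functions $v_j$. For an $\F_\tau$-measurable index $J$, consider the endowment $H_J(W_{\tau+\cdot}-W_\tau)$ with horizon $\tau+s$. It has the same bound, and by Lemma \ref{le:dp} its value function is that of the datum $(\tau,v_J)$. We use two such lotteries.

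\begin{lemma}\label{le:lot}
\begin{itemize}
\item[(a)] If $J$ is a function of $W^2_\tau$ with law $(\pi_j)$, the result is $\sum_j\pi_jw_j$.
\item[(b)] Let $J=\one_{W^1_\tau>0}$, call the result $w^\tau$, and put $\bar\rho=(\rho_0+\rho_1)/2$. If $w_0(p)\ne w_1(p)$, then $\rho^\tau(p)\to\bar\rho(p)$ as $\tau\to0$. If $w_0(p)=w_1(p)$, then $w^\tau(p)=w_0(p)$, the number $\rho^\tau(p)$ does not depend on $\tau$, and
\[
\rho^\tau(p)\le\bar\rho(p)-c_1(\rho_1(p)-\rho_0(p))^2,
\]
where $c_1>0$ depends only on $a_\pm$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Represent the bounded variable $w_J(p)$ as $\sum_j\pi_jw_j(p)+\int_0^\tau Z^2dW^2$. Then $Z=(0,Z^2)$ and $P\equiv p$ give the solution.

(b) Suppose that $w_0(p)=w_1(p)$. The solution is $Z=0$, so $\Q=\P$ and $\Gamma=\operatorname{diag}(1,0)$. Condition \eqref{eq:foc} holds when $M^\varphi$ is proportional to $1/(1+A_\tau)$. It gives $1/(1+a)=\E[1/(1+A_\tau)]$, that is,
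\[
\frac{\rho^\tau}{1+\rho^\tau}=\frac12\Big(\frac{\rho_0}{1+\rho_0}+\frac{\rho_1}{1+\rho_1}\Big)\quad\text{at }p .
\]
The claim follows because $\rho/(1+\rho)$ is increasing and strongly concave on $[1/a_+,1/a_-]$.

Now suppose that $w_0(p)\ne w_1(p)$, and take the solution with $P_0=p$. As $|q|\le1$, we have $P_\tau\to p$ and $d\Q/d\P\to1$ in every $L^r$, $r<\infty$. Also $X_\tau=w_J(P_\tau)$ and $0\le\int_0^\tau g(Z)dt\le(\tau\int_0^\tau|Z|^2dt)^{1/2}$. Subtracting means in \eqref{eq:X} shows first that $Z$ is bounded in $L^2$, and then that
\[
\int_0^\tau Z\,dW-(w_1(p)-w_0(p))(J-\tfrac12)\to0\quad\text{in }L^2 .
\]
Rescale time to $[0,1]$. Then $\sqrt\tau Z^1$ converges in $L^2$ to a nonzero multiple of the integrand of a digital option, which vanishes nowhere. So $|Z^1|\to\infty$ and $\Gamma\to0$ in measure.

In \eqref{eq:a} take $\varphi$ with $1+\int_0^\tau\varphi\,dW=\rho_J(p)/\bar\rho(p)$. After rescaling, this integrand does not depend on $\tau$, and $\int|\varphi|^2dt$ has all moments. This gives $\limsup a\le1/\bar\rho(p)$. Conversely, the Cauchy--Schwarz inequality gives $a\ge1/\E^\Q[\rho_J(P_\tau)]\to1/\bar\rho(p)$.
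\end{proof}

Lottery (b) thus averages risk tolerances, except for a narrow dip where $w_0$ and $w_1$ cross. To create many dips we run a binary search over threshold functions, a device familiar from online learning \cite{Lit}.

\begin{lemma}\label{le:bv}
If $U$ is not exponential, there is a bounded endowment with horizon $T/2$ for which $v''$ has infinite variation on $[0,1/a_-]$.
\end{lemma}

\begin{proof}
\emph{Step 1: thresholds.} By Lemma \ref{le:two} there are $p_*$ and attainable $w_0,w_1$ with horizon $T/8$ such that $w_0(p_*)=w_1(p_*)=0$ and $\rho_0(p_*)\ne\rho_1(p_*)$. Fix numbers $r',r''$ with $\rho^\tau(p_*)<r'<r''<\bar\rho(p_*)$. For $p>p_*$ close to $p_*$ we have $w_0(p)\ne w_1(p)$ and $\bar\rho(p)>r''$.

Fix $n$. We choose $\tau_1,p_1,\tau_2,p_2,\dots$ in turn, with the $p_i$ decreasing, in this neighborhood and in $(p_*,p_*+1/n)$. Take $\tau_j$ so small that $\rho^{\tau_j}(p_i)>r''$ for all $i<j$. Then take $p_j$ so close to $p_*$ that $\rho^{\tau_i}(p_j)<r'$ for all $i\le j$. Finally, for $i<2^n$, take $p_i'>p_i$ so close to $p_i$ that the intervals $[p_i,p_i']$ are disjoint, lie in $(p_*,p_*+1/n)$, and satisfy $\rho^{\tau_j}(p_i')-\rho^{\tau_j}(p_i)>-2^{-n}$ for all $j\le2^n$. We call the $p_i,p_i'$ with $i<2^n$ test points.

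\emph{Step 2: the tree.} Divide $\{1,\dots,2^n\}$ into dyadic blocks, those of level $k$ having $2^k$ elements. Say that $i$ \emph{splits} a block if the block contains $i$ and $i+1$. Each $i<2^n$ is the last element of the left half of exactly one block; let $l(i)$ be the level of that block. Put $c_2=c_1(r''-r')^2$. By induction on $k$ we construct, for every block $I$ of level $k$, an attainable $w_I$ with $w_I(p_*)=0$ such that for all $i<2^n$,
\begin{gather}
\rho_I(p_i)<r'\ \text{ if }\max I\le i,\qquad \rho_I(p_i)>r''\ \text{ if }\min I>i,\label{eq:i1}\\
\rho_I(p_i')-\rho_I(p_i)>c_2\,2^{l(i)-k}\,\one_{\{i\text{ splits }I\}}-2^{-n}.\label{eq:i2}
\end{gather}
The test points may be moved slightly at each level. For $k=0$ take $w_{\{j\}}=w^{\tau_j}$.

Let $I$ have level $k\ge1$, left half $I'$ and right half $I''$, and put $i_I=\max I'$. By \eqref{eq:i1}, the function $d_I=w_{I''}-w_{I'}$ has derivative larger than $r''-r'$ near $p_{i_I}$. So the condition that $d_I(p_{i_I})$ differs from the value of $d_I$ at every other test point is open and dense near the current test points. Move them slightly so that it holds for all blocks of level $k$. The strict inequalities of level $k-1$ persist. Now apply lottery (b) to $w_{I'}$ and $w_{I''}-d_I(p_{i_I})$, and subtract a constant so that the result $w_I$ vanishes at $p_*$.

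At every test point except $p_{i_I}$, $\rho_I$ tends to $(\rho_{I'}+\rho_{I''})/2$ as $\tau\to0$. For small $\tau$ this gives \eqref{eq:i1}, and \eqref{eq:i2} for $i\ne i_I$. At $p_{i_I}$, $\rho_I$ lies at least $c_2$ below the average. Since $i_I$ splits neither half, this gives \eqref{eq:i2} for $i=i_I$.

The constants subtracted at each level are $O(1/n)$, because all $w$ are uniformly Lipschitz and the test points are within $1/n$ of $p_*$. All lotteries can be made arbitrarily short. So the function $w_{(n)}$ at the root is attainable with horizon $T/4$ and a bound independent of $n$. There are $2^{n-l}$ indices with $l(i)=l$. Summing \eqref{eq:i2} shows that the variation of $\rho_{(n)}$ on $[p_*,p_*+1]$ is at least $c_2n-1$.

\emph{Step 3: one endowment.} By lottery (a), $\sum_n\pi_nw_{(n)}$ is attainable with horizon $T/2$ for every probability vector $\pi$. Suppose that all the functions $\sum_n\pi_n\rho_{(n)}$ had finite variation on $[p_*,p_*+1]$. Then $\pi\mapsto\sum_n\pi_n\rho_{(n)}$ would be a linear map from the summable sequences to the functions of bounded variation. Its graph is closed, so it would be bounded, contrary to Step 2. Hence some attainable $w$ with $w(p_*)=0$ has $\rho$ of infinite variation on $[p_*,p_*+1]$. The lemma follows from $v''(w(p))=-e^{-p}/\rho(p)$.
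\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:semi}.} Let $\hat H$ and $\hat v$ be the endowment and the value function of Lemma \ref{le:bv}. Put $L=c_0+1/a_-+1$ and $B=W^2$. Let $\sigma$ be the exit time of $B$ from $(-L,L)$, capped at $T/2$, and set
\[
H=\hat H(W_{T/2+\cdot}-W_{T/2})-B_\sigma .
\]
Consider the datum $(T/2,\hat v(\cdot-B_\sigma))$, started at any time and wealth. Its solution is $Z=(0,\one_{[0,\sigma]})$ with constant $P$. Hence $V(t,x)=\hat v(x-B_{t\wedge\sigma})$ for $t\le T/2$. Fix $|x|\le c_0$. Then $V_x(t,x)=\phi(B_{t\wedge\sigma})$, where $\phi=\hat v'(x-\cdot)$ is $C^1$ and $\phi'$ has infinite variation on $[1-L,L-1]$.

A function of Brownian motion is a semimartingale only if it is a difference of convex functions \cite{CJPS}. We prove the local form of this fact that we need. Suppose that $\phi(B_{\cdot\wedge\sigma})$ is a semimartingale. By localization there is a stopping time $\tau\le\sigma$ such that the total variation of its drift on $[0,\tau]$ is bounded, and $\P(B_\tau=L)$ and $\P(B_\tau=-L)$ are both positive.

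Let $S_j$ be the successive times at which $B$ reaches a neighboring point of $\delta\mathbb Z$, with $S_0=0$. Put $\phi_\delta(y)=\phi(y+\delta)-2\phi(y)+\phi(y-\delta)$. Then
\[
\frac12\E\sum_{S_j<\tau}|\phi_\delta(B_{S_j})|=\E\sum_{S_j<\tau}\operatorname{sgn}\phi_\delta(B_{S_j})\,\big(\phi(B_{S_{j+1}})-\phi(B_{S_j})\big)\le C,
\]
because cutting the last increment at $\tau$ costs $O(\delta)$ and the martingale part has zero mean. For $y\in\delta\mathbb Z$ with $|y|\le L-1$, the same identity for $|\cdot-y|$ and Jensen's inequality give
\[
\delta\,\E\,\#\{j:S_j<\tau,\ B_{S_j}=y\}\ge\E|B_\tau-y|-|y|\ge2\min_\pm\P(B_\tau=\pm L)>0 .
\]
So $\sum_{|y|\le L-1}|\phi_\delta(y)|/\delta$ is bounded uniformly in $\delta$. This sum is the variation of the difference quotients of $\phi$, which converge uniformly to $\phi'$. Hence $\phi'$ has finite variation on $[1-L,L-1]$, a contradiction. \qed

\section{Proofs of Section \ref{sec:reg}}

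\noindent\textbf{Proof of Proposition \ref{pr:conv}.} Suppose first that $A\equiv a$. For the solution at zero, $V(t,x)=-a^{-1}e^{-ax}e^{aX_t-P_t}$. By Lemma \ref{le:ex}, $aX-P$ is bounded and $Z$ is in BMO. All claims follow from It\^o's formula.

Now let $g(z)=\frac\gamma2|z|^2-\eta\cdot z$. As in \cite{MT2,NS}, we invert the flow of optimal wealths. Put $\Lambda_t=\frac12|\eta|^2t+\eta\cdot W_t$ and $d\Q_0=e^{-\Lambda_T}d\P$. Let $\chi(x)=\int_0^xe^{\gamma s}ds$ and $k=(\ell+\gamma\,\mathrm{id})^{-1}$. All derivatives of $k$ are bounded, and $k'$ is bounded away from zero. Along a solution $P+\gamma X-\Lambda$ is constant, and $\chi(X)$ is a $\Q_0$-martingale. For the solution started at $(t,x)$ put $y=P_t+\gamma x$. Then $X_T+H=k(y+\Lambda_T-\Lambda_t+\gamma H)$, and therefore $\chi(x)=F_t(y)$ and $V(t,x)=\tilde F_t(y)$, where
\begin{align*}
F_t(y)&=\E^{\Q_0}\big[\chi\big(k(y+\Lambda_T-\Lambda_t+\gamma H)-H\big)\big|\F_t\big],\\
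\tilde F_t(y)&=\E\big[U\big(k(y+\Lambda_T-\Lambda_t+\gamma H)\big)\big|\F_t\big].
\end{align*}
For $|x|\le c$, Lemma \ref{le:ex} keeps $y$ in a fixed compact subset of a bounded open interval $I$. On $I$, all derivatives of $F_t$ and $\tilde F_t$ have deterministic bounds, and $F_t'$ is bounded away from zero. So $V(t,\cdot)=\tilde F_t\circ F_t^{-1}\circ\chi$ is smooth.

The fields $F_t(\cdot+\Lambda_t)$ and $\tilde F_t(\cdot+\Lambda_t)$ are martingales, under $\Q_0$ and $\P$ respectively, with values in Sobolev spaces of any order with weight $e^{-C|y|}$, for $C$ large. Their terminal norms have all moments. By the Burkholder--Davis--Gundy inequality, so do the $L^2(dt)$-norms of their integrands. Translation, inversion and composition are $C^2$ maps between Sobolev spaces if one gives up finitely many derivatives. The derivatives of the translation by $\Lambda_t$ grow at most like $e^{C|\Lambda_t|}$, and those of the other two maps are bounded along our processes. By It\^o's formula in Hilbert spaces, $V$ is an It\^o process with values in every Sobolev space on $[-c,c]$, with integrable drift and square integrable volatility. The Sobolev embedding gives $V\in\cV^{1,2}$.

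Finally, $U'''\ge0$ means $A'\le A^2$. Since $k'=1/(A\circ k+\gamma)$, this is equivalent to
\begin{equation}\label{eq:prud}
k''+\gamma(k')^2\ge\Phi(k'),\qquad\Phi(s):=-s+3\gamma s^2-\gamma^2s^3 .
\end{equation}
The analogue of $k$ for $v$ is $\bar k=\chi^{-1}\circ F_0$. Differentiation gives
\[
\bar k'=\E^\Q[k'],\qquad\bar k''+\gamma(\bar k')^2=\E^\Q[k''+\gamma(k')^2],
\]
with $k',k''$ evaluated at $y+\Lambda_T+\gamma H$. The function $\Phi$ is convex on $\{\gamma s\le1\}$, which contains the range of $k'$. By Jensen's inequality $\bar k$ satisfies \eqref{eq:prud}, that is, $v'''\ge0$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}.} Under the hypothesis on $d$ or $g$, a quadratic driver has the form in Proposition \ref{pr:conv}. So (a) implies the other statements. If (a) fails, apply Theorem \ref{th:main} with $\mu(h)=1/\log(e+1/h)$. Together with Remark \ref{rem:prud} it shows that (b)--(e) all fail. \qed

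\end{document}
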